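# The Optimal Information Leakage of Work-Conserving Schedulers in a Timing Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with Bernoulli arrivals of rate $\lambda$ and an adaptive attacker send unit jobs to a slotted work-conserving scheduler, which is not told who is who. Gong and Kiyavash asserted that, as $\lambda\to0$, every deterministic scheduler of this kind leaks at least half of the entropy of the user's arrivals. We show that this fails for schedulers that use the arrival history, and we determine the optimum for deterministic and for randomized schedulers that may depend on $\lambda$. For $\lambda<1/2$, it equals the least average leakage rate between two honest users, which is a limit of finite minimizations with an explicit error bound. The optimal leaked fraction is $\Theta(\lambda(1-2\lambda))$ on this whole range and is asymptotic to $\lambda/2$ at low rates. For $\lambda\ge1/2$, it is zero against attackers of rate below $1-\lambda$. The value one half is correct for schedulers that decide in advance who wins a tie at an empty queue. For deterministic schedulers of that type, the optimal fraction is $1/2-\lambda+o(\lambda)$.

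## I. Introduction

A client of a shared server can learn when another client is active by watching the delays of his own jobs. Reserving fixed slots for each client closes this timing side channel, but leaves the server idle while jobs wait. It is therefore natural to ask how much privacy is possible if the server must be work-conserving.

Gong and Kiyavash [1] posed this question for unit jobs and a Bernoulli user of rate $\lambda$. Their main result [1, Theorem 4.7] is a lower bound on the leaked fraction of the user's entropy. It is stated for all deterministic work-conserving schedulers and tends to $1/2$ as $\lambda\to0$. They claimed that a work-conserving form of time division (WC-TDMA) attains this limit. They did not determine the optimum at any fixed rate, and they left randomized schedulers open.

Their proof uses the premise that a scheduler which does not know the attacker's identity must favor the user in half of the ties. However, the attacker's own traffic can identify him. Moreover, a client with strict priority learns nothing, because he never waits. A scheduler can thus neutralize a conspicuous attacker by serving him first. Building on this observation, we make the following contributions.

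- We characterize the optimal leakage at every rate, for deterministic and for randomized work-conserving schedulers that may depend on $\lambda$ (Theorem 4.4). For $\lambda<1/2$, the scheduler can hold every attacker arbitrarily close to what he can guarantee by imitating the user. The characterization is a limit whose $N$th term is accurate to $O(1/N)$.
- We show that for $\lambda<1/2$ the optimal fraction is $\Theta(\lambda(1-2\lambda))$, and that it is asymptotic to $\lambda/2$ as $\lambda\to0$. In this limit, randomization saves $(1+o(1))\lambda^2/2$ bits per slot (Theorem 4.5).
- We give a simple counterexample to the bound of [1] (Theorem 4.2). We then consider schedulers whose ties at an empty queue follow a fixed timetable, for which the premise of [1] is valid. There we extend the limit $1/2$ to randomized schedulers and find the deterministic optimum, $1/2-\lambda+o(\lambda)$. The argument of [1] gives only $1/2-\sqrt\lambda+O(\lambda)$ (Theorem 4.3).

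## II. Related Work

Anantharam and Verdú [2] studied communication through the timing of a queue. Covert channels between two cooperating clients were later analyzed for first-come-first-serve (FCFS) and round robin schedulers [3], [4].

For side channels, Kadloor and Kiyavash [5] studied work-conserving policies under an estimation-error metric, with an attacker who may send arbitrarily small jobs. Policies that buy privacy with added delay appear in [6], [7]. Beams, Kannan and Angel [8] isolate those clients who opt in to privacy. The closest work is [1]. We take from it the model and the idea of counting probes that meet an empty queue. We know of no later improvement of its universal bound.

Two of our tools come from other fields. The two-way leakage between honest users has the form of the internal information cost of a protocol [9]. Testing a player's empirical frequencies and reacting to a failed test is a standard device in repeated games, see for example [10], [11]. Alon et al. [12] treat the general problem of identifying a deviator. We use an elementary test of conditional frequencies and analyze it directly.

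## III. Problem Formulation

We write $\mathbf x^n=(x_1,\dots,x_n)$. Logarithms are to base 2, $H(p)$ is the binary entropy function, and $\rho=\lambda/(1-\lambda)$ for $0<\lambda<1$.

### A. System Model

The scheduler has two ports. In slot $t\ge1$, port $i$ receives $x_{i,t}\in\{0,1\}$ jobs. One job is then served if any is present, and $y_{i,t}$ indicates that port $i$ is served. Jobs of the same port leave in order. The backlog $q_t$ carried into slot $t$ satisfies

$$q_1=0,\qquad q_{t+1}=(q_t+x_{1,t}+x_{2,t}-1)_+. \tag{1}$$

A slot is *contested* if both ports have a job. In such a slot the scheduler tosses a fresh coin to choose a port. The bias may depend on $\lambda$, on all arrivals so far and on all earlier decisions. Any other private randomness reduces to this form by conditioning on that history. We denote this class by $\mathrm{rand}$, and the subclass with biases in $\{0,1\}$ by $\mathrm{det}$. The latter is the class considered in [1].

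An *opening tie* is a slot with $q_t=0$ and $x_{1,t}=x_{2,t}=1$. A scheduler is *clocked* if port 1 wins an opening tie in slot $t$ with a probability $p_t$ fixed in advance. Its other decisions are unrestricted. We denote the deterministic clocked schedulers by $\mathrm{clk}$. They include WC-TDMA, as well as FCFS and longest-queue-first with a fixed tie rule.

One port belongs to the user, whose arrivals $\delta_t$ are i.i.d. Bernoulli$(\lambda)$. The other belongs to the attacker, whose arrivals and services are written $a_t$ and $y_t$. He knows the scheduling rule and chooses $a_t$ from $\mathbf y^{t-1}$ and an independent seed $U$. An attack is *admissible* if $\limsup_n\frac1n\sum_{t\le n}a_t<1-\lambda$ almost surely.

Suppose the attack is i.i.d. Bernoulli$(\omega)$ with $\omega<1-\lambda$. Then (1) is a monotone birth–death chain started at zero, so $q_t$ increases stochastically to the law

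$$\mathbb P(q_\infty=j)=(1-\gamma)\gamma^j,\qquad \gamma=\frac{\lambda\omega}{(1-\lambda)(1-\omega)}. \tag{2}$$

For $\omega=\lambda<1/2$, we have $\gamma=\rho^2$ and $\mathbb Eq_\infty=\lambda^2/(1-2\lambda)$.

### B. Information Leakage Metric

**Definition 1.** Let $I_n=I(\boldsymbol\delta^n;\mathbf a^n,\mathbf y^n)$. The leakage of a scheduler $\pi$ is

$$\mathcal L_\pi(\lambda)=\sup\ \limsup_{n\to\infty}\frac{I_n}{n},$$

where the supremum is over the attacker's port and all admissible attacks. The leakage ratio is $\mathcal R_\pi=\mathcal L_\pi/H(\lambda)$. Their infima over a class $\mathcal C$ are $\mathcal L^*_{\mathcal C}$ and $\mathcal R^*_{\mathcal C}$.

The choice of port expresses that the scheduler is not told who the attacker is. We use upper limits because ordinary limits need not exist.

In [1], the attack rate converges, and the attacker also sees the later departures of jobs sent by time $n$. For such attacks this adds only $o(n)$ to $I_n$. Indeed, $\frac1n\sum_{t\le n}(a_t+\delta_t-1)$ has a negative limit. Hence, for each $\varepsilon>0$, the backlog vanishes somewhere in $(n,(1+\varepsilon)n]$ with probability $1-o(1)$. On that event, $\varepsilon n$ bits describe the later departures, so they add at most $1+\varepsilon n+o(n)$ bits about $\boldsymbol\delta^n$. Our upper bounds therefore also hold for the metric of [1]. Our lower bounds use i.i.d. attacks, except in Theorem 4.3(ii), where the attack is admissible but its rate need not converge.

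## IV. Information Leakage in Work-Conserving Schedulers

The following table summarizes the optimal leakage ratios.

| Class | Rate | Optimal ratio |
|---|---|---|
| Clocked, deterministic | $\lambda\to0$ | $1/2-\lambda+o(\lambda)$ |
| Clocked, randomized | $\lambda\to0$ | $1/2-o(1)$ |
| All, deterministic or randomized | $\lambda\to0$ | $(1+o(1))\lambda/2$ |
| All, deterministic or randomized | $0<\lambda<1/2$ | $\Theta(\lambda(1-2\lambda))$ |
| All, deterministic or randomized | $1/2\le\lambda<1$ | $0$ |

We begin with three estimates that hold for every scheduler and every attack. Slot $t$ is a *delay*, written $d_t=1$, if the attacker has a job and is not served. It is a *clean probe* if $a_t=1$ and $q_t=0$. Let

$$J(p)=H(\lambda p)-\lambda H(p).$$

This is the mutual information across a channel with Bernoulli$(\lambda)$ input that reports a one with probability $p$ and never reports a false one. It is convex in $p$, with $J(0)=0$ and $J(1)=H(\lambda)$. As $\lambda\to0$,

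$$J(1/2)=H(\lambda/2)-\lambda=\tfrac12H(\lambda)-\tfrac\lambda2+O(\lambda^2). \tag{3}$$

**Lemma 4.1.**

(a) $I_n\le H(\mathbf d^n)$.

(b) For any random time $s\le n$, not necessarily a stopping time,
$$\mathbb E\sum_{t\le s}d_t\le\rho\,\mathbb E\sum_{t\le s}a_t+\frac{\sqrt n}{1-\lambda}.$$

(c) Let $\sigma_t$ be the probability, given $(\boldsymbol\delta^{t-1},\mathbf a^t)$, that the user would win an opening tie in slot $t$. Then
$$I_n\ge\sum_{t\le n}\mathbb E\big[\mathbf 1\{q_t=0,a_t=1\}J(\sigma_t)\big].$$

*Proof.* (a) The pair $(U,\mathbf d^n)$ determines $(\mathbf a^n,\mathbf y^n)$, and $U$ is independent of $\boldsymbol\delta^n$.

(b) Call a slot *exposed* if $a_t=1$ or $q_t>0$. Up to time $s$, let $e$ count the exposed slots, $u$ the user's arrivals in them, and $A$ the attacker's arrivals. A job arriving in an unexposed slot is served at once. Thus every exposed slot serves a job that arrived in an exposed slot. It follows that $e\le A+u$, and that there are at most $u$ delays.

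Now $u-\lambda e=M_s$, where $M_k=\sum_{t\le k}\mathbf 1\{t\text{ exposed}\}(\delta_t-\lambda)$ is a martingale. Hence $(1-\lambda)u\le\lambda A+\max_{k\le n}|M_k|$. By Doob's $L^2$ inequality, the last term has mean at most $\sqrt n$.

(c) The chain rule gives $I_n\ge\sum_tI(\delta_t;y_t\mid\boldsymbol\delta^{t-1},\mathbf a^t)$. The conditioning determines $q_t$ and is independent of $\delta_t$. At a clean probe, $y_t=0$ exactly when $\delta_t=1$ and the user wins the tie. ∎

### A. Most-Active-First

In a contested slot, the most-active-first (MAF) scheduler serves the port that has received more jobs so far, and port 1 if the counts are equal. It is deterministic and work-conserving. It uses neither $\lambda$ nor the attacker's identity.

**Theorem 4.2.** For $\lambda<1/2$,
$$\mathcal L_{\rm MAF}(\lambda)\le H\Big(\frac{\lambda^2}{1-\lambda}\Big).$$
In particular, $\mathcal R_{\rm MAF}(\lambda)\le(2+o(1))\lambda$ as $\lambda\to0$.

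*Proof.* Let $s$ be the last delay up to time $n$, or $0$ if there is none. The user won slot $s$, so $\sum_{t\le s}a_t\le\sum_{t\le n}\delta_t$. By Lemma 4.1(b), the expected number of delays is at most $\rho\lambda n+O(\sqrt n)$. Lemma 4.1(a) and concavity give $I_n\le nH(\frac1n\sum_t\mathbb Ed_t)$. Since $\rho\lambda<1/2$, the bound follows. ∎

Thus [1, Theorem 4.7] does not hold for the class in which it is stated. At $\lambda=0.01$, for example, MAF leaks less than 2% of the user's entropy.

### B. Clocked Schedulers

MAF lets the history decide the opening ties. We next show that forbidding this alone restores the limit $1/2$.

**Theorem 4.3.** (i) For $0<\lambda<1$, every clocked scheduler $\pi$, possibly randomized, satisfies
$$\mathcal L_\pi(\lambda)\ge\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\,J(1/2).$$
As $\lambda\to0$, the right side is $(1/2-o(1))H(\lambda)$.

(ii) For all sufficiently small $\lambda$,
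$$\Big(\frac1{2(1+2\lambda)}-O(\lambda^{3/2})\Big)H(\lambda)\le\mathcal L^*_{\rm clk}(\lambda)\le\frac12H\Big(\frac{\lambda}{1+2\lambda}\Big). \tag{4}$$
Consequently, $\mathcal R^*_{\rm clk}(\lambda)=\frac12-\lambda+O\big(\lambda/\log\frac1\lambda\big)$.

*Proof.* (i) Use the Bernoulli attack with $\omega=1-\sqrt\lambda$. By (2), each slot is a clean probe with probability at least $(1-\sqrt\lambda)/(1+\sqrt\lambda)$. The two choices of port give $\sigma_t=p_t$ and $\sigma_t=1-p_t$. Average Lemma 4.1(c) over them and use the convexity of $J$. The limit follows from (3).

(ii) Appendices A and B prove (4). The last claim follows from $H(\lambda)=\lambda\log\frac1\lambda+O(\lambda)$ and $H(\frac\lambda{1+2\lambda})=H(\lambda)-2\lambda^2\log\frac1\lambda+O(\lambda^2)$. ∎

*Remark 1.* For $\omega>1/2$, the queue recursion in [1] gives the ratio $\frac{\omega(1-\lambda-\omega)}{2(1-\omega)(1-\lambda)^2}$. For small $\lambda$, its maximum is $\frac1{2(1+\sqrt\lambda)^2}=\frac12-\sqrt\lambda+O(\lambda)$, which (4) improves. The root equation printed in [1] interchanges two weights of that recursion. Read literally, it gives $\frac12-\frac\lambda2+O(\lambda^2)$, which by (4) exceeds even the clocked optimum.

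*Remark 2.* WC-TDMA does not attain the limit $1/2$, contrary to [1, Corollary 4.6]. Let the user have priority in odd slots and the attacker in even slots, and use the attack from (i). If $t$ is even, $q_t=0$ and $a_t=a_{t+1}=1$, then $y_{t+1}=(1-\delta_t)(1-\delta_{t+1})$. The chain rule over pairs of slots gives
$$\mathcal L_{\text{WC-TDMA}}(\lambda)\ge\frac{(1-\sqrt\lambda)^2}{2(1+\sqrt\lambda)}H(2\lambda-\lambda^2),$$
so the ratio tends to $1$ as $\lambda\to0$.

### C. General Work-Conserving Schedulers

Let $\lambda<1/2$, and feed the two ports with independent Bernoulli$(\lambda)$ processes. For $\mathcal C\in\{\mathrm{det},\mathrm{rand}\}$, define

$$V_N=\min_{\pi\in\mathcal C}\ \tfrac12\Big[I(\mathbf x_1^N;\mathbf y_2^N\mid\mathbf x_2^N)+I(\mathbf x_2^N;\mathbf y_1^N\mid\mathbf x_1^N)\Big], \tag{5}$$

$$c_N=\frac{\mathbb Eq_{N+1}}{1-2\lambda}\le\frac{\lambda^2}{(1-2\lambda)^2}.$$

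Only the first $N$ slots matter in (5). The minimum is thus over a finite set or a compact cube, and it involves no attacker.

**Theorem 4.4.** Let $\mathcal C\in\{\mathrm{det},\mathrm{rand}\}$. If $\lambda<1/2$, then for every $N\ge1$,

$$\frac{V_N}{N+c_N}\le\mathcal L^*_{\mathcal C}(\lambda)\le\frac{V_N+2c_N+1}{N}. \tag{6}$$

In particular,
$$\mathcal L^*_{\mathcal C}(\lambda)=\lim_{N\to\infty}\frac{V_N}{N},$$
and the $N$th term is within $(2c_N+1)/N$ of the limit. If $\lambda\ge1/2$, then $\mathcal L^*_{\mathcal C}(\lambda)=0$.

*Proof.* We first prove the converse in (6). The Bernoulli$(\lambda)$ attack is admissible, and it produces the same joint law of arrivals and services from either port. For the two ports, $I_n$ equals the two mutual informations in (5) at horizon $n$.

Divide time into *cycles*. A cycle starts with zero backlog and consists of a *block* of $N$ slots followed by a *drain*. The drain, which may be empty, lasts until the backlog is zero again. By (1) and Wald's identity, the cycle lengths are i.i.d. with mean $N+c_N$.

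Let $E_s$ be the event that a block starts in slot $s$. It is determined by $\xi_s=(\mathbf x_1^{s-1},\mathbf x_2^{s-1})$. With $B=\{s,\dots,s+N-1\}$,

$$
\begin{aligned}
I(\mathbf x_1^n;\mathbf y_2^n\mid\mathbf x_2^n)
&=\sum_{t\le n}I(x_{1,t};\mathbf y_2^n\mid\mathbf x_1^{t-1},\mathbf x_2^n)\\
&\overset{(a)}\ge\sum_{s\le n-N+1}\mathbb P(E_s)\sum_{t\in B}I(x_{1,t};\mathbf y_2^n\mid\mathbf x_1^{t-1},\mathbf x_2^n,E_s)\\
&\overset{(b)}\ge\sum_{s\le n-N+1}\mathbb P(E_s)\,I(\mathbf x_{1,B};\mathbf y_{2,B}\mid\mathbf x_{2,B},\xi_s,E_s).
\end{aligned}
$$

Step (a) holds because the events $E_s$ with $t-N<s\le t$ are disjoint and are determined by the conditioning. Step (b) uses the chain rule and discards the services outside $B$. It also drops the arrivals after $B$, which are independent of everything earlier.

Given a value of $\xi_s$ in $E_s$, the scheduler acts on $B$ as a member of $\mathcal C$ started from an empty system. In the randomized case, its earlier decisions act as private randomness. Adding the same inequality with the ports exchanged, we find that the two values of $I_n$ sum to at least $2V_N\sum_{s\le n-N+1}\mathbb P(E_s)$. By the elementary renewal theorem, $\sum_s\mathbb P(E_s)=n/(N+c_N)+o(n)$. This proves the converse.

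For achievability, the scheduler runs a minimizer of (5) in each block and tests both ports for Bernoulli behavior. A port that fails receives strict priority forever. Appendix C gives the construction and its analysis. The error estimate follows from (6) and $V_N\le N$.

Finally, let $\lambda\ge1/2$, and give priority to the port that has received fewer jobs. An admissible attacker has upper rate below $1-\lambda\le\lambda$. Almost surely he is therefore delayed only finitely often. Hence $\mathbb P(d_t=1)\to0$, and Lemma 4.1(a) gives $I_n=o(n)$. ∎

Theorem 4.4 lets us bound the optimum by analyzing schedulers on honest traffic only. Put $J_{\rm det}=H(\lambda)/2$ and $J_{\rm rand}=J(1/2)$.

**Theorem 4.5.** Let $0<\lambda<1/2$ and $\mathcal C\in\{\mathrm{det},\mathrm{rand}\}$. Then

$$(1-\rho^2)\lambda J_{\mathcal C}\le\mathcal L^*_{\mathcal C}(\lambda)\le\min\Big\{\frac\rho2H(\lambda),\ \lambda J_{\mathcal C}+\rho^2H(\lambda)\Big\}. \tag{7}$$

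There are absolute constants $C_1,C_2>0$ such that

$$C_1\lambda(1-2\lambda)\le\mathcal R^*_{\mathcal C}(\lambda)\le C_2\lambda(1-2\lambda). \tag{8}$$

As $\lambda\to0$, we have $\mathcal R^*_{\mathcal C}\sim\lambda/2$ and $\mathcal L^*_{\rm det}-\mathcal L^*_{\rm rand}=\frac{\lambda^2}2+O(\lambda^3\log\frac1\lambda)$.

*Proof.* A one-slot scheduler is given by a tie probability $p$, and its objective in (5) is $\frac\lambda2(J(p)+J(1-p))$. Thus $V_1=\lambda J_{\mathcal C}$. Also $1+c_1=1/(1-\rho^2)$. The lower bound in (7) is therefore (6) with $N=1$.

For the upper bounds, take both inputs to be Bernoulli$(\lambda)$. Under strict priority to port 1, that port learns nothing. Port 2 learns $H(\lambda)$ bits in each slot in which it has a job, and it is served in such a slot with probability $1-\lambda$. The expected number of these slots is hence at most $\rho N$. This gives
$$\mathcal L^*_{\rm rand}\le\mathcal L^*_{\rm det}\le\tfrac\rho2H(\lambda)\le\lambda J_{\rm det}+\rho^2H(\lambda).$$

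Next, let a fair coin at each opening tie select a port, which keeps priority until the backlog clears. Each coin can be read from the services. So $H(\mathbf y_2^N\mid\mathbf x_1^N,\mathbf x_2^N)$ is the expected number of opening ties, which is at least $\lambda^2(1-\rho^2)N$.

We bound $H(\mathbf y_2^N\mid\mathbf x_2^N)$ slot by slot. The service of port 2 is uncertain in only two cases, which its own history distinguishes.

- It carries a job from an earlier slot. Then it has low priority, and its service has entropy $H(\lambda)$. By symmetry and (2), this case has probability at most $\rho^2/2$.
- It carries no job but receives one. Then it is delayed with conditional probability at most $\lambda/2$. This case has probability at most $\lambda$.

The ports are symmetric and $\lambda^2\le H(\lambda)/2$. Therefore
$$\mathcal L^*_{\rm rand}\le\tfrac{\rho^2}2H(\lambda)+\lambda H(\lambda/2)-\lambda^2(1-\rho^2)\le\lambda J_{\rm rand}+\rho^2H(\lambda).$$
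This proves (7), and the low-rate statements follow from (3).

For the lower bound in (8), note that $1-\rho^2\ge1-2\lambda$. The ratio $J_{\mathcal C}/H(\lambda)$ is continuous and positive on $(0,1/2]$ and tends to $1/2$ at zero, so it is bounded away from zero. The upper bound in (8) follows from (7) for $\lambda\le1/4$. For larger $\lambda$ it follows from the estimate $\mathcal L^*_{\rm det}=O(1-2\lambda)$, proved in Appendix D. ∎

For instance, (7) places $\mathcal R^*_{\rm det}(0.01)$ between $0.00499$ and $0.00506$.

## V. Conclusion

In this model, the loss of half of a low-rate user's entropy is caused by fixing the opening ties in advance. Work conservation alone forces only the leakage that two honest users cause each other. For $\lambda<1/2$, our near-optimal schedulers use the value of $\lambda$ and unbounded counters, and our exact characterization is a limit. A closed form, and the optimum under a fixed memory budget, remain open.

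## Appendix

### A. Proof of the Lower Bound in (4)

Fix a deterministic clocked scheduler. Let $\mathcal S$ be the set of slots in which the user would win an opening tie. Choose the attacker's port so that $\mathcal S$ has upper density at least $1/2$. Put $T=\lceil\lambda^{-3/2}\rceil$ and $r=\lceil3\lambda T/2\rceil$. In this subsection $\lambda$ is small and all implied constants are absolute.

The attacker sends a job, called a probe, in every slot of $\mathcal S$ in which he is not resting. He rests according to two rules.

1. If a probe slot is a delay, he rests for the next two slots.
2. Probes are grouped into consecutive batches of $T$. If a batch causes fewer than $r$ rest slots under rule 1, he adds the missing number at its end.

His upper rate is at most $1/(1+3\lambda/2)<1-\lambda$, so the attack is admissible. Let $G$ and $G'$ be the expected numbers of clean and unclean probes up to time $n$. Lemma 4.1(c) gives $I_n\ge GH(\lambda)$.

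*Unclean probes.* The backlog leaves zero only at a clean probe with $\delta_t=1$. That slot is a delay, so two rest slots follow. The backlog clears during them unless $\delta_{t+1}=\delta_{t+2}=1$, in which case $q_{t+3}=1$. The expected number of these failures is at most $\lambda^3n$.

Condition on the history through a failure. Consider the stretch from slot $t+3$ until the backlog clears or slot $n$ ends. Every unclean probe lies in such a stretch. Let the stretch contain $P$ probes and $Q$ other slots. The backlog has drift $\lambda$ at a probe and $-(1-\lambda)$ elsewhere. Optional stopping gives
$$0\le1+\lambda\,\mathbb EP-(1-\lambda)\,\mathbb EQ.$$
The stretch contains at least $P/T-2$ whole batches with their rests, so $Q\ge\frac32\lambda P-3\lambda T$. Therefore
$$\tfrac12\lambda(1-3\lambda)\,\mathbb EP\le1+3\lambda T\le4\lambda T.$$
For $\lambda\le1/6$ this gives $\mathbb EP\le16T$. Thus $G'\le16\lambda^3Tn=O(\lambda^{3/2}n)$.

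*Rests.* Rule 1 causes at most $2\lambda G+2G'$ rest slots in expectation. For a given batch, let $X$ count the probes that coincide with a user arrival. Each decision to probe is made without seeing the current $\delta_t$, so $X\sim\mathrm{Binomial}(T,\lambda)$. Rule 2 adds at most $(r-2X)_+$ slots, plus two for each unclean probe of the batch. By Chebyshev's inequality,
$$\mathbb E(r-2X)_+\le\frac{r\lambda T}{(\lambda T-r/2)^2}=O(1).$$
Only the first $\lfloor n/T\rfloor$ batches can be completed by time $n$.

Every slot of $\mathcal S$ is a probe or a rest slot. Hence
$$|\mathcal S\cap[1,n]|\le(1+2\lambda)G+5G'+O(n/T)=(1+2\lambda)G+O(\lambda^{3/2}n).$$
Dividing by $n$ and taking the upper limit proves the bound. ∎

### B. Proof of the Upper Bound in (4)

Fix $\eta>0$ and divide time into frames of $F$ slots. Port 1 wins the opening ties in odd frames, and port 2 wins them in even frames.

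The first port whose number of arrivals through a slot $t$ exceeds $2\lambda t+K$ is *flagged* at the end of that slot. If both do so together, port 1 is flagged. From then on, the flagged port wins every contested slot that is not an opening tie. Before that, port 1 wins these slots. This scheduler is deterministic and clocked. By the strong law of large numbers, we can choose $K$ so that the user is flagged with probability at most $\eta$.

*One frame.* Condition on the history before a frame that starts after the attacker has been flagged. If he wins the opening ties of this frame, it contains no delay. Otherwise, its delays are exactly the clean probes with $\delta_t=1$. Their expected number is $\lambda G$, where $G$ is now the expected number of clean probes in the frame.

For counting purposes, append to the frame two fictitious slots in which the attacker is silent. We claim that each delay is followed, before the next delay, by at least two slots in expectation that are not clean probes.

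Condition on $U$ and on the history through a delay. Until the next delay, the attacker is served whenever he has a job, so he follows a fixed sequence of actions. Let $s$ and $s+k$ be its first two silent slots. The backlog is positive through slot $s$. So $s$ precedes the next delay, and it is not a clean probe. Two disjoint events give further such slots.

- If $\delta_s=1$, the backlog stays positive through slot $s+k$. This gives $k$ more.
- If $\delta_s=\dots=\delta_{s+k-1}=0$, the silent slot $s+k$ is reached without a delay. This gives one more.

The expectation is at least $1+\lambda k+(1-\lambda)^k\ge2$, which proves the claim. It follows that $G+2\lambda G\le F+2$. The expected number of delays in the frame is thus at most $\kappa F$, where
$$\kappa=\frac{\lambda(1+2/F)}{1+2\lambda}.$$

*All slots.* Let $\theta$ be the minimum of $n$ and the flagging time. Revealing $\theta$ and the state of the flag costs at most $\log(3n)$ bits. This information places each slot that can be a delay in one of three classes.

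1. Slots up to $\theta$. Let their expected number be $n_0$. By Lemma 4.1(b), they contain at most $2\lambda\rho n_0+O(\sqrt n)$ delays in expectation.
2. Slots of complete frames that favor the user and start after the attacker is flagged. Their expected number is $n_1\le(n-n_0)/2+F$. They contain at most $\kappa n_1$ delays in expectation.
3. Remaining slots, which lie in two partial frames or follow the flagging of the user. Their expected number is at most $2F+\eta n$.

By Jensen's inequality, a class with $n'$ expected slots and $m$ expected delays contributes at most $n'H(m/n')$ to the conditional entropy of $\mathbf d^n$. For small $\lambda$, both $2\lambda\rho$ and $\kappa$ are below $1/2$. Bounding $H$ by its tangents at these points and using Lemma 4.1(a), we get
$$I_n\le n_0H(2\lambda\rho)+\frac{n-n_0}2H(\kappa)+\eta n+O(\sqrt n).$$
For small $\lambda$, we also have $H(2\lambda\rho)\le\frac12H(\frac\lambda{1+2\lambda})\le\frac12H(\kappa)$. The leakage is therefore at most $\frac12H(\kappa)+\eta$. Let $F\to\infty$ and $\eta\to0$. ∎

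### C. Proof of Achievability in Theorem 4.4

*Construction.* Fix $N$, a minimizer $\pi_N$ of (5), and $\eta>0$. Use the cycles defined in the converse. In each block, run $\pi_N$ afresh, with the ports exchanged in even-numbered blocks. During drains, give priority to port 1.

The *context* of a block slot consists of the parity of the block and the arrivals and services in its earlier slots. All drain slots share one further context. There are finitely many contexts, and the context $h_t$ of slot $t$ is known before that slot. Put
$$M_{i,h}(t)=\sum_{s\le t}\mathbf 1\{h_s=h\}(x_{i,s}-\lambda).$$
At the first $t$ for which some $|M_{i,h}(t)|$ exceeds $\eta t+K$, flag port $i$, choosing port 1 if both qualify. The flagged port has strict priority from slot $t+1$ on. This scheduler is work-conserving, and it is deterministic if $\pi_N$ is.

Under any attack, the sums $M_{i,h}$ of the user's port are martingales with increments bounded by one. By Azuma's inequality, the probability that the user is flagged is at most
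$$\sum_h\sum_{t\ge1}2e^{-(\eta t+K)^2/(2t)}\le2e^{-\eta K}\sum_h\sum_{t\ge1}e^{-\eta^2t/2}.$$
Choose $K$ so that this is at most $\eta$.

Fix an attack and a horizon $n$. Let $\theta$ be the minimum of $n$ and the flagging time, and put $\Delta=\eta n+K+1$. Then
$$|M_{i,h}(\theta)|\le\Delta\quad\text{for all }i,h. \tag{9}$$
Call a block *complete* if it ends by $\theta$. Implied constants below depend only on $\lambda$, $N$ and $\pi_N$.

*Step 1: Block histories have nearly their honest frequencies.* Fix a parity. For a history $h$ of $j\le N$ slots, let $\nu(h)$ be the expected number of blocks of that parity which start by $\theta$ and whose first $j$ slots lie in $[1,\theta]$ and agree with $h$. Thus $\nu(\emptyset)\le n/(2N)+1$. Let $P_0(h)$ be the probability of $h$ under two Bernoulli$(\lambda)$ inputs. Write $b(1)=\lambda$ and $b(0)=1-\lambda$.

Let $j<N$. The expected number of slots $t\le\theta$ with context $h$ is within one of $\nu(h)$. By (9), the expected number of them with $a_t=a$ is $\nu(h)b(a)+O(\Delta)$.

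The event $\{t\le\theta,\ h_t=h,\ a_t=a\}$ is independent of $\delta_t$ and of the scheduler's fresh randomness in slot $t$. Writing $\pi_N(y\mid h,a,\delta)$ for the service rule in this parity, we obtain
$$\nu(h,a,\delta,y)=\nu(h)\,b(a)\,b(\delta)\,\pi_N(y\mid h,a,\delta)+O(\Delta).$$
Induction on $j$ gives
$$\nu(h)=\nu(\emptyset)P_0(h)+O(\Delta). \tag{10}$$

*Step 2: Drains are short.* Let $w$ be the number of drain slots up to $\theta$. Each changes the backlog by $a_t+\delta_t-1$. Hence the sum of $1-a_t-\delta_t$ over these slots is at most the sum of the backlogs left by complete blocks.

By (9), the first sum is at least $(1-2\lambda)w-2\Delta$. By (10), the second has mean at most $(1-2\lambda)c_Nn/N+O(\Delta)$. Therefore
$$\mathbb Ew\le c_Nn/N+O(\Delta). \tag{11}$$

*Step 3: Bounding the information.* For a block $B$, let $W(\mathbf y_B\mid\boldsymbol\delta_B,\mathbf a_B)$ be the law of the attacker's services under fixed inputs, for the parity of $B$. Let $\overline W(\mathbf y_B\mid\mathbf a_B)$ be its average over i.i.d. Bernoulli$(\lambda)$ values of $\boldsymbol\delta_B$. Both kernels are causal: the law of the first $j$ services depends only on the first $j$ inputs.

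Let $Z$ consist of $\mathbf y^n$, $\theta$, the state of the flag, and the length of the drain after each complete block, cut off at $\theta$. Given $(\boldsymbol\delta^n,U)$, a value of $\mathbf y^n$ determines $\mathbf a^n$ and all of $Z$. Its probability is the product of the probabilities of the scheduler's decisions. Hence
$$\mathbb P(Z\mid\boldsymbol\delta^n,U)\le\prod_{B\text{ complete}}W(\mathbf y_B\mid\boldsymbol\delta_B,\mathbf a_B).$$

Define $R(Z\mid U)$ as the product of the following factors:

- $1/(3n)$ for $\theta$ and the state of the flag;
- $\overline W(\mathbf y_B\mid\mathbf a_B)\,2^{-\ell-1}$ for each complete block $B$ followed by a drain of length $\ell\ge0$;
- $1/2$ for each slot up to $\theta$ in a drain or an incomplete block;
- $1/2$ for each slot in $(\theta,n]$ if the user was flagged.

If the attacker was flagged, his later services are determined by his own history and need no factor. The product is the probability of generating $Z$ by first drawing $\theta$ and the flag and then proceeding forward in time, with each $a_t$ computed from $U$ and the earlier services. This procedure is well defined because $\overline W$ is causal. Hence $\sum_zR(z\mid U)\le1$.

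Nonnegativity of relative entropy now gives

$$
\begin{aligned}
I_n&\le I(\boldsymbol\delta^n;Z\mid U)\le\mathbb E\log\frac{\mathbb P(Z\mid\boldsymbol\delta^n,U)}{R(Z\mid U)}\\
&\le\mathbb E\sum_{B\text{ complete}}\log\frac{W(\mathbf y_B\mid\boldsymbol\delta_B,\mathbf a_B)}{\overline W(\mathbf y_B\mid\mathbf a_B)}+2\,\mathbb Ew+\frac nN+N+\eta n+\log(3n).
\end{aligned}
$$

The summand is finite on each of the finitely many possible block histories. Its means under $P_0$, for the two parities, are the two mutual informations in (5). These are nonnegative and sum to $2V_N$. By (10), the first term is at most $nV_N/N+O(\Delta)$. Together with (11), this yields
$$\limsup_{n\to\infty}\frac{I_n}n\le\frac{V_N+2c_N+1}{N}+O(\eta),$$
uniformly over ports and attacks. Let $\eta\to0$. ∎

### D. Proof that $\mathcal L^*_{\rm det}=O(1-2\lambda)$

Put $\varepsilon=1-2\lambda$ and take both inputs to be Bernoulli$(\lambda)$. Every deterministic scheduler satisfies $V_N\le H(\mathbf y_1^N,\mathbf y_2^N)$. By Theorem 4.4, it suffices to find one whose services have entropy rate $O(\varepsilon)$. All constants in this subsection are absolute.

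*Construction.* The scheduler works in phases. Suppose a phase starts with backlogs $b_1,b_2$ at the two ports. Put $k=b_1+b_2$ and $T_k=\lfloor k^{3/2}\rfloor+1$. The plan for the next $T_k$ slots is to serve the longer queue for $|b_1-b_2|$ slots and then to alternate, starting with port 1. If the planned port has no job, the other port is served if possible, and the phase ends with that slot. Otherwise the phase ends after $T_k$ slots.

Given $(b_1,b_2)$, describe a phase by its length, its last service and its final backlogs. There are at most $3T_k(k+T_k+1)^2$ possibilities, so $O(\log(k+2))$ bits suffice. Concatenating the descriptions gives a prefix-free code that determines the services. Therefore
$$H(\mathbf y_1^N,\mathbf y_2^N)\le C\ \mathbb E\sum_{\text{phases starting by }N}\log(k+2). \tag{12}$$

*Length of a phase.* Write the number of arrivals at port $i$ in the $s$ slots from the start of a phase as $s/2+e_i(s)$. Suppose that $k\ge2$ and that
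$$|e_i(s)|\le k/4\quad\text{for }i=1,2\text{ and all }s\le T_k. \tag{13}$$
Consider the port planned for the $s$th slot. Its initial backlog, plus its arrivals, minus its planned services through that slot, is at least $k/2-1/2+e_i(s)\ge0$. So the phase lasts all $T_k$ slots. Throughout it, the total backlog is $k+e_1(s)+e_2(s)\le3k/2$.

Let $k_0\le k\le\varepsilon^{-3/2}$, where $k_0$ is a large absolute constant. Then $|\mathbb Ee_i(s)|\le\varepsilon T_k/2\le k/8$. By Kolmogorov's inequality, (13) fails with probability at most $32T_k/k^2\le1/2$.

*Summing the costs.* Define
$$g(j)=(j+1)^{-5/4}+\mathbf 1\{j>\varepsilon^{-3/2}\}\log(j+2).$$
If $k_0\le k\le\varepsilon^{-3/2}$, charge the phase to all of its slots. Given the past, the expected sum of $g(q_t)$ over them is at least $\frac12k^{3/2}(2k+1)^{-5/4}\ge c\log(k+2)$. For any other $k$, charge the phase to its first slot, where $g(k)\ge c\log(k+2)$.

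No slot is charged twice, and no charged slot is later than $N+\varepsilon^{-9/4}+1$. By (2), $\mathbb Eg(q_t)\to\mathbb Eg(q_\infty)$, since $g$ is the sum of a bounded function and an increasing one. Thus (12) gives
$$\limsup_{N\to\infty}\frac{H(\mathbf y_1^N,\mathbf y_2^N)}N\le C'(1-\rho^2)\sum_{j\ge0}\rho^{2j}g(j).$$
For $j>\varepsilon^{-3/2}$ we have $\rho^{2j}\le e^{-4\varepsilon j}\le e^{-4j^{1/3}}$, so the series is bounded by an absolute constant. Since $1-\rho^2\le4\varepsilon$, the claim follows. ∎
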